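# Third-Order Moment Matching Aligns the Labels in Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching adapts a classifier by aligning the unlabeled feature distributions of several domains. It relies on the labels becoming aligned as a side effect, which the usual error bounds do not establish. We give three results on when this happens and what it costs. First, we study random domains in $\mathbb R^d$ that differ by an unknown rotation and are only weakly correlated. We recover the rotation from two $\rho$-correlated Gaussian third-moment tensors in time $d^{O(\rho^{-4})}$. This is polynomial for every constant $\rho>0$, and it transfers the labels. Second, we show that the first two moments cannot recover the rotation at any fixed correlation below one, and that the exponent $\rho^{-4}$ is matched by a lower bound for low-degree polynomials. Third, for general feature extractors and randomly drawn subpopulations, we prove a target error bound in which no term depends on target labels.

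## 1. Introduction

A classifier trained on one collection of domains often loses much of its accuracy on a new one. A common remedy is to transform the features until their moments agree across domains [4, 18]. Peng et al. [16] developed this approach for multi-source domain adaptation (MSDA). Their method, M³SDA, matches moments of order one and two between each source and the target, and between the sources themselves.

They also identify its weak point: the method presumes that aligning $p(x)$ will align $p(y|x)$. Their error bound, like that of Ben-David et al. [2], contains the best joint source and target error $\lambda$, which cannot be measured without target labels. Three questions remain: (1) how many moments must be matched before the labels follow; (2) whether the correct match can be found efficiently when the domains are only loosely related; (3) what is gained by aligning the sources with each other.

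In this paper, we first answer these questions in a random model. Each domain is a mixture of many subpopulations. Their positions are weakly correlated across domains, and the target is seen through an unknown rotation. Matching third moments then amounts to aligning two correlated Gaussian tensors. We give an algorithm that does so in polynomial time at every constant correlation, however small. To our knowledge, no efficient algorithm was known for this tensor problem at any constant correlation below one (Table 1). Pooling sufficiently many aligned sources reduces the exponent in our running time to the order of its square root.

| Work | Information used | Relation between the domains |
|---|---|---|
| Gulrajani and Hashimoto [8] | moments up to order three | exact linear map |
| Chizewer et al. [5] | two tensors | exact or nearly exact isomorphism |
| Niu et al. [15] | both complete point clouds | squared correlation above about $0.58$ |
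| **This paper** | two third-moment tensors | any constant correlation |

*Table 1. Recovering an unknown linear alignment without correspondences.*

Secondly, we establish the limits of this approach. Means and full covariance matrices reveal almost nothing about the rotation, even at correlation $0.99$ and with unlimited computation. For third moments, polynomials of degree below a constant multiple of $\rho^{-4}$ cannot even detect that the two domains are related.

Finally, we remove the Gaussian and linear assumptions from the statistical question. If the subpopulations are drawn independently from any population, a small moment distance certifies that they are aligned. The condition is that the effective number of matched moments exceeds the description length of the feature extractor.

## 2. Related Work

**Domain Adaptation Bounds.** The bounds of [2, 16] contain the term $\lambda$. Zellinger et al. [23] obtain moment-based bounds under smoothness and entropy conditions on the densities. In the worst case, matching feature distributions does not imply transfer [3, 24]. Sutskever et al. [19] argued informally that distribution matching should work when the output space is large relative to the model, and Goldwasser et al. [7] proved results of this kind for random models of language. Our Theorem 5 gives such a guarantee for moment matching over an arbitrary population.

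**Alignment without Correspondences.** Gulrajani and Hashimoto [8] give conditions on second and third moments under which an exact linear map between domains is identifiable. Chizewer et al. [5] test isomorphism of random tensors using eigenvalue gaps, which shrink polynomially with the dimension. Niu et al. [15] match correlated Gaussian point clouds under an unknown rotation by counting trees. Ding and Li [6] match correlated Gaussian matrices under an unknown *permutation* at any constant correlation, starting from a few guessed vertex pairs. In our problem there are no vertices to guess, since the unknown ranges over the orthogonal group and only moments are used.

**Graph Polynomials and Tensor Networks.** The idea that a large family of graphs can compensate for weak correlation comes from graph matching [1, 13]. Tensor networks were used to build spectral algorithms in [14]. They were used to analyze invariant low-degree tests in [11], and our low-degree calculation follows [11, 13]. Our spectral step is modeled on the spectral gap of random quantum expanders [9]. The new ingredients are a seed built from all connected cubic networks, and a spectral gap that holds for all seeds simultaneously. The second allows the seed to be computed from the same tensors that it is then applied to.

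## 3. The Random Domain Model

There are $K$ subpopulations with arbitrary labels $y_1,\dots,y_K$. A category may consist of one subpopulation or of many. In domain $j\in\{1,\dots,N,T\}$, subpopulation $i$ has the prototype
$$x_{i,j}=Q_j\big(\sqrt\gamma\,z_i+\sqrt{1-\gamma}\,\xi_{i,j}\big)\in\mathbb R^d .$$
The vectors $z_i,\xi_{i,j}$ are independent standard Gaussians, $Q_j$ is orthogonal, and $\gamma\in(0,1)$ measures how much the domains share. A sample is a uniformly chosen prototype plus $\mathcal N(0,I)$ noise.

We assume that the source prototypes are known and that the sources have been aligned with each other, so $Q_1=\dots=Q_N=I$. The matrix $Q=Q_T$ is unknown, and target samples are unlabeled. We use "rotation" for any orthogonal matrix.

Let $x_i$ be the average of $x_{i,1},\dots,x_{i,N}$, rescaled to be standard Gaussian, and let $x_i'=x_{i,T}$. Then
$$x_i'=Q\big(\kappa x_i+\sqrt{1-\kappa^2}\,\xi_i\big),\qquad \kappa^{-2}=\frac1\gamma+\frac{1-\gamma}{N\gamma^2},\tag{1}$$
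where $\xi_i$ is standard Gaussian and independent of $x_i$.

Moments are conveniently expressed through the Hermite tensors $H_1(x)=x$, $H_2(x)=xx^\top-I$ and
$$H_3(x)_{abc}=x_ax_bx_c-x_a\delta_{bc}-x_b\delta_{ac}-x_c\delta_{ab}.$$

**Definition 1.** Let $\Pi$ be the orthogonal projection of $(\mathbb R^d)^{\otimes k}$ onto the symmetric tensors. A *standard tensor* of order $k$ is $\sqrt{k!}\,\Pi g$, where $g$ has independent $\mathcal N(0,1)$ entries. A *$\rho$-correlated pair with rotation $Q$* is
$$S,\qquad T=Q^{\otimes k}\big(\rho S+\sqrt{1-\rho^2}\,W\big),$$
where $S$ and $W$ are independent standard tensors.

By the central limit theorem, the pairs $\big(K^{-1/2}\sum_iH_k(x_i),\ K^{-1/2}\sum_iH_k(x_i')\big)$, $k=1,2,3$, converge as $K\to\infty$ to independent $\kappa^k$-correlated pairs. We state our main results for these pairs and return to finite $K$ in Corollary 2.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. Running times count real arithmetic operations, with eigendecompositions at polynomial cost.

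## 4. Third-Order Moment Matching for Multi-Source DA

Let $(S,T)$ be a $\rho$-correlated pair of order three. For $d\times d$ matrices define the symmetric trilinear form
$$Z(A_1,A_2,A_3)=\big\langle (A_1\otimes A_2\otimes A_3)S,\ T\big\rangle .$$
Minimizing the moment distance $\|O^{\otimes3}S-T\|_F$ over rotations $O$ is the same as maximizing $Z(O,O,O)$. This problem is not convex. We approach it through vectors that rotate together with the tensor.

**Definition 2.** Let $v$ be odd. Take $v$ vertices with three *slots* each, and one additional *root* slot. A *diagram* $g$ is a perfect matching of these $3v+1$ slots, and its pairs are called edges. Let $\mathcal G$ be the set of connected diagrams. Define $u_g(S)\in\mathbb R^d$ by
$$u_g(S)_i=\sum\ :\!\prod_{w=1}^v S_{I_w}\!:\ .$$
The sum is over assignments of an index in $[d]$ to each edge, with index $i$ on the root edge, and $I_w$ is the triple of indices at vertex $w$. The colons denote the Wick product, that is, the projection onto the Hermite polynomials of degree $v$. It is an explicit product of univariate Hermite polynomials in the distinct entries.

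**Algorithm.** There are three steps.

**i)** Compute the seed $P=\sum_{g\in\mathcal G}u_g(T)\,u_g(S)^\top$.

**ii)** Let $P_1$ be a top unit eigenvector of the bilinear form $Z(P,\cdot,\cdot)$ on $\mathbb R^{d\times d}$, with its sign chosen so that $Z(P_1,P_1,P_1)\ge0$. Obtain $P_2$ from $P_1$ in the same way.

**iii)** Return a rotation $\hat Q$ nearest to $\sqrt d\,P_2$ in Frobenius norm.

### 4.1. Theoretical Guarantees

**Theorem 1.** *Let $(S,T)$ be a $\rho$-correlated pair of order three with an arbitrary rotation $Q$. Let $v$ be odd, with $C\rho^{-4}\le v\le d^{1/60}$. The algorithm runs in time $d^{O(v)}$. With probability at least $1-C(e^{-v}+d^{-1/20})$,*
$$\|\hat Q-Q\|_F\le C\rho^{-1}\log^{3/2}d .$$

Since $\|Q\|_F=\sqrt d$, the relative error tends to zero. For constant $\rho$ and any constant failure probability, the running time is polynomial. For $\rho=d^{-\beta}$ with $0<\beta<1/240$, it is $\exp(O(d^{4\beta}\log d))$.

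The exponent has a simple explanation. Each diagram yields two vectors with correlation $\rho^v$. There are roughly $v^{v/2}$ essentially different diagrams, so their combined signal is roughly $v^{v/2}\rho^{2v}$. This becomes large once $v$ exceeds a multiple of $\rho^{-4}$.

**Corollary 2.** *In the model of Section 3, let $\rho=\kappa^3/2$, let $v$ be as in Theorem 1, and let $d^{10}\le K\le e^{\sqrt d}$. From $x_1,\dots,x_K$ and $Kd^4$ unlabeled target samples, one can compute a rotation $\hat Q$ in time $Kd^{O(1)}+d^{O(v)}$ such that the classifier*
$$X\mapsto y_{\hat\imath},\qquad \hat\imath=\arg\max_i\langle\hat Qx_i,X\rangle,$$
*has expected target error at most $C(e^{-v}+d^{-1/20})$.*

This also quantifies a benefit of source–source alignment. By (1), the required $v$ is $O(\gamma^{-12})$ with one source and $O(\gamma^{-6})$ with $N\ge1/\gamma$ aligned sources.

The next theorem shows that order three is the lowest order that works.

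**Theorem 3.** *Let $Q$ be Haar distributed and $\kappa<1$. Suppose we observe a $\kappa$-correlated pair of order one and a $\kappa^2$-correlated pair of order two, both with rotation $Q$ and independent given $Q$. Every rotation $\hat Q$ computed from them satisfies*
$$\frac1d\,\mathbb E\,|\langle\hat Q,Q\rangle|\le\frac{C\,d^{-1/4}}{\sqrt{1-\kappa^2}} .$$

Our last result in this model concerns the exponent. Let $\mathbb P_1$ be the law of a $\rho$-correlated pair of order three with Haar distributed $Q$. Let $\mathbb P_0$ be the law of two independent standard tensors.

**Theorem 4.** *Every polynomial $f(S,T)$ of degree at most $c\rho^{-4}$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le C\rho^2\sqrt{\operatorname{Var}_0f}.$$

Suppose $\rho\gg d^{-1/2}\log^{3/2}d$. Lemma 6 then shows that exhaustive maximization of $Z(O,O,O)$ recovers $Q$. It also shows that any estimator with $\langle\hat Q,Q\rangle\ge d/2$ distinguishes $\mathbb P_1$ from $\mathbb P_0$ through the value $Z(\hat Q,\hat Q,\hat Q)$. The obstruction in Theorem 4 is therefore computational. The usual low-degree heuristic [12] identifies degree $D$ with time $e^{\tilde\Theta(D)}$, and under it the running time in Theorem 1 is optimal up to logarithmic factors in the exponent. Theorem 4 itself is a statement about polynomials, not about all algorithms.

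## 5. General Feature Extractors

We now let subpopulation $i$ consist of a label $y_i$ and arbitrary input distributions $\mathcal D_{i,1},\dots,\mathcal D_{i,N},\mathcal D_{i,T}$. We assume only that the $K$ subpopulations are independent and identically distributed. Domain $j$ is the uniform mixture of the $\mathcal D_{i,j}$. Fix convex source weights $\alpha$, and let $\mathbb E_\alpha$ and $\epsilon_\alpha$ denote expectation and error under the weighted source mixture.

A *moment map* $\Psi$ sends inputs to the unit sphere of a Euclidean space. Examples are the normalized tensor $G(x)^{\otimes k}$ of a feature extractor $G$, its normalized traceless part, and the one-hot output of a classifier. Fix a countable family of moment maps in advance, with description lengths satisfying $\sum_\Psi e^{-|\Psi|}\le1$. Put
$$MD=\|\mathbb E_\alpha\Psi-\mathbb E_T\Psi\|,\qquad \frac1R=\max\big\{\|\mathbb E_\alpha\Psi\Psi^\top\|,\ \|\mathbb E_T\Psi\Psi^\top\|\big\},$$
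$$\Delta(\Psi)=2\sqrt K\,MD+C\,\frac{|\Psi|+\log(2K/\delta)}{R}.$$
The quantity $R$ is the effective number of matched moments. Both $MD$ and $R$ are determined by the unlabeled distributions.

**Theorem 5.** *With probability at least $1-\delta$ over the subpopulations, the following hold for every $\Psi$ in the family.*

*(a) Choose a subpopulation uniformly. From it, independently draw $X,\tilde X$ from the source mixture and $X'$ from the target. Then*
$$\mathbb E\|\Psi(X)-\Psi(X')\|^2\le\mathbb E\|\Psi(X)-\Psi(\tilde X)\|^2+2\Delta(\Psi).$$

*(b) Let $\Psi$ be the one-hot output of a classifier $h$, and decrease $R$ if necessary so that no label has frequency above $1/R$. Then*
$$\epsilon_T(h)\le\epsilon_\alpha(h)+\Delta(\Psi).$$

Neither bound contains a term like $\lambda$. They are informative when $|\Psi|\ll R$ and $MD\ll K^{-1/2}$, so they do not cover unrestricted fine-tuning of a large network on a few hundred subpopulations. The first condition is consistent with Theorems 1 and 3. A rotation has about $d^2$ parameters, and order three is the first order with many more moments than that.

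## 6. Conclusion

We have shown that, for weakly correlated random domains, third moments align the labels in polynomial time, while the first two moments do not determine the alignment. The exponent of the algorithm agrees with a low-degree lower bound. We have also given a target error bound for general feature extractors that uses no target labels.

The algorithm is a theoretical one, and we have not optimized its constants. We leave open the range $d^{-1/2}\ll\rho\le d^{-1/240}$, smaller $K$ in Corollary 2, and efficient algorithms for nonlinear shifts.

## 7. Appendix

Section A lists the known results that we use. Section B analyzes the spectral step and Section C the seed. Section D proves Theorem 1 and Corollary 2, Section E the lower bounds, and Section F Theorem 5.

Wick products commute with orthogonal changes of Gaussian coordinates, so $u_g(Q^{\otimes3}S)=Qu_g(S)$. Rotating $T$ therefore rotates every matrix produced by the algorithm. In Sections B and C and in the proof of Theorem 1 we take $Q=I$. In Sections B–D we may also assume that $d$ exceeds an absolute constant.

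### A. Known Results

**Hanson–Wright inequality** [17]. If $\zeta$ has independent standard Gaussian or uniform $\pm1$ entries, then with probability at least $1-2e^{-t}$,
$$|\zeta^\top M\zeta-\operatorname{tr}M|\le C\big(\sqrt t\,\|M\|_F+t\|M\|\big).$$

**Wick's formula** [10, Chapter 3]. Consider a product of several Wick products of centered jointly Gaussian variables. Its expectation is the sum, over perfect matchings of the variables with no pair inside a single Wick product, of the product of the covariances of the pairs.

**Eigenvector perturbation** [22]. Let $q$ be a unit vector, $\theta>0$, and $E$ symmetric. A top unit eigenvector of $\theta qq^\top+E$ is within $2^{3/2}\|E\|/\theta$ of $q$ or $-q$.

**Orthogonal invariants** [20]. The $O(n)$-invariant tensors in $(\mathbb R^n)^{\otimes k}$ are spanned by the products of Kronecker deltas indexed by perfect matchings of the $k$ factors.

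**Information inequality.** Suppose $\mathbb E\,e^{tF(a,O)}\le e^{Bt^2/2}$ for every fixed $a$ and all real $t$. Then for any random $A$,
$$\mathbb E|F(A,O)|\le\sqrt{2B\,(I(A;O)+\log2)} .$$
This is the Donsker–Varadhan inequality applied to $t|F|$, as in [21].

### B. A Spectral Gap for Every Seed

Put $Y(A_1,A_2,A_3)=Z(A_1,A_2,A_3)-\rho\operatorname{tr}A_1\operatorname{tr}A_2\operatorname{tr}A_3$.

**Lemma 6.** *Let $0\le\rho\le1$. With probability at least $1-Ce^{-d}$, all nonzero matrices $A_1,A_2,A_3$ satisfy*
$$|Y(A_1,A_2,A_3)|\le Cd\,\log^{3/2}(2\operatorname{rank}A_1)\,\|A_1\|_F\|A_2\|_F\|A_3\|_F .$$

*Proof.* For a power of two $r\le d$, let $\mathcal B_r$ be the set of matrices of rank at most $r$ and operator norm at most $r^{-1/2}$. Its elements have Frobenius norm at most $1$ and trace at most $\sqrt r$ in absolute value. We first bound $Y$ on $\mathcal B_{r_1}\times\mathcal B_{r_2}\times\mathcal B_{r_3}$.

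*Balanced ranks.* Suppose each $r_i$ is at most the product of the other two, and let $r_*=\max_ir_i$. Then $r_*\le\sqrt{r_1r_2r_3}$.

Fix $A_i\in\mathcal B_{r_i}$. We have $\mathbb EZ=6\rho\operatorname{tr}\big((A_1\otimes A_2\otimes A_3)\Pi\big)$, a sum over the six permutations of the factors. The identity contributes $\rho\operatorname{tr}A_1\operatorname{tr}A_2\operatorname{tr}A_3$. The other terms have the form $\rho\operatorname{tr}A_1\operatorname{tr}(A_2A_3)$ or $\rho\operatorname{tr}(A_1A_2A_3)$, up to reordering. Hence $|\mathbb EY|\le5\sqrt d$.

Moreover, $Z$ is a quadratic form in the standard Gaussian vector that generates $S$ and $W$. Its matrix has Frobenius norm at most $6$ and operator norm at most $6(r_1r_2r_3)^{-1/2}$. Apply Hanson–Wright with $t=C_1dr_*$. Except with probability $2e^{-C_1dr_*}$,
$$|Y|\le C\Big(\sqrt{dr_*}+\frac{dr_*}{\sqrt{r_1r_2r_3}}\Big)\le Cd.\tag{2}$$

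Every element of $\sqrt r\,\mathcal B_r$ is a product $UV^\top$ of $d\times r$ matrices of operator norm at most one. So $\mathcal B_r$ contains a net of size $e^{Cdr}$ and mesh $r^{-1/2}/12$ in operator norm. The difference between a matrix and its net point has rank at most $2r$, so it is a sum of two elements of $\frac1{12}\mathcal B_r$. By trilinearity,
$$\sup|Y|\le\max_{\text{nets}}|Y|+\tfrac12\sup|Y| .$$
Take $C_1$ large and use a union bound over the nets and the $O(\log^3d)$ rank triples. With probability at least $1-Ce^{-d}$, the bound $|Y|\le Cd$ holds uniformly for all balanced triples. We work on this event from now on.

*Unbalanced ranks.* Suppose $r_3>r:=r_1r_2$. Fix $A_1,A_2$ and write $Z(A_1,A_2,A_3)=\langle M,A_3\rangle$. Expanding $A_1$ and $A_2$ into rank-one matrices shows that $\operatorname{rank}M\le r$.

The triple $(r_1,r_2,r)$ is balanced, so $|\langle M,A\rangle|\le Cd+r\le Cd$ for all $A\in\mathcal B_r$. The nuclear norm of $M$ is therefore at most $Cd\sqrt r$. For $A_3\in\mathcal B_{r_3}$ this gives $|Z|\le Cd\sqrt{r/r_3}$. The product of the traces is at most $\sqrt{rr_3}\le d\sqrt{r/r_3}$ in absolute value, so $|Y|\le Cd\sqrt{r/r_3}$.

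The same argument applies when $r_1$ or $r_2$ is the large rank. Thus, for all $(r_1,r_2,r_3)=(2^i,2^j,2^l)$,
$$|Y|\le Cd\,\min\{1,\,2^{(i-|j-l|)/2}\}.\tag{3}$$

*General matrices.* Group the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of a matrix $A$ into the index blocks $[2^i,2^{i+1})$. This gives $A=\sum_ia_iA^{(i)}$, with $A^{(i)}\in\mathcal B_{2^i}$, $a_i=2^{i/2}\sigma_{2^i}$ and $2^i\le\operatorname{rank}A$. Monotonicity of the singular values gives $\sum_ia_i^2\le2\|A\|_F^2$.

Decompose all three matrices in this way, and let $a_i$ be the coefficients of $A_1$. For fixed $i$, the minimum in (3) is a symmetric matrix in $(j,l)$ whose row sums are at most $C(i+1)$. Its operator norm is therefore at most $C(i+1)$, and
$$|Y|\le Cd\,\|A_2\|_F\|A_3\|_F\sum_{2^i\le\operatorname{rank}A_1}(i+1)a_i .$$
The Cauchy–Schwarz inequality completes the proof. ∎

### C. Analysis of the Seed

Let $m=(3v+1)/2$ be the number of edges in a diagram. Positive rescaling of $P$ does not affect the algorithm, so we set
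$$P=\frac1{\rho^vd^m|\mathcal G|}\sum_{g\in\mathcal G}u_g(T)u_g(S)^\top .$$

**Lemma 7.** *Under the assumptions of Theorem 1,*
$$\mathbb E\operatorname{tr}P\ge1,\qquad\operatorname{Var}(\operatorname{tr}P)\le Cd^{-1/15},\qquad\mathbb E\|P\|_F^2\le C(e^{-2v}+d^{-1/15}).$$

*Proof.* **Step 1: random diagrams.** A uniformly random diagram contains $k$ prescribed disjoint edges with probability
$$\prod_{i=0}^{k-1}\frac1{2m-1-2i}\le\big((2m-1)!!\big)^{-k/m}\le(3/m)^k\le(2/v)^k.\tag{4}$$

If it is disconnected, the slots of some $i$ vertices are matched among themselves, where $i$ is even and $0<i<v$. For a given set of $i$ vertices this has probability
$$\binom m{3i/2}\Big/\binom{2m}{3i}\le\binom{2m}{3i}^{-1/2}\le\binom vi^{-3/2}.$$
The sum $\sum_{0<i<v}\binom vi^{-1/2}$ tends to zero as $v\to\infty$. Since $v\ge C$, at least half of all diagrams are connected.

**Step 2: the Wick expansion.** The covariance of two entries of $S$, or of two entries of $T$, is a sum of six products of Kronecker deltas, one for each bijection between their slots. The covariance of an entry of $S$ and an entry of $T$ is $\rho$ times this sum. All terms in the expansions below are therefore nonnegative.

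In $\mathbb E\langle u_g(S),u_g(T)\rangle$, pairing each slot with its own copy contributes $\rho^vd^m$. Hence $\mathbb E\operatorname{tr}P\ge1$.

The two second moments involve diagrams $g,h$ on disjoint vertex sets, and four networks $u_g(S),u_g(T),u_h(S),u_h(T)$. Every vertex, slot and edge of $g\cup h$ has an $S$-copy and a $T$-copy. A *pairing* $\omega$ is a perfect matching of the $4v$ vertex copies with no pair inside one network, together with a bijection of slots for each pair. We extend $\omega$ to the four root copies as follows.

- For $(\operatorname{tr}P)^2$, the two copies of each root are paired.
- For $\|P\|_F^2$, the two $S$-roots are paired, and so are the two $T$-roots.

The set of pairings does not depend on $g$ and $h$.

Together, $\omega$ and the $4m$ edge copies form alternating cycles, which we call *loops*. Summing over indices gives one factor $d$ per loop. Every loop contains at least two edge copies, because $\omega$ has no pair inside one network. Call an edge of $g\cup h$ *bad* if one of its copies lies in a loop with more than two edge copies, and *good* otherwise. Let $b$ be the number of bad edges. Since $(\ell-2)/2\ge\ell/6$ for $\ell\ge3$, there are at most $2m-b/6$ loops.

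Let $\chi(\omega)$ count the vertex pairs that join an $S$-copy to a $T$-copy. Each second moment is the average over $g,h\in\mathcal G$ of a sum over $\omega$, and the term for $\omega$ is at most
$$\rho^{\chi(\omega)-2v}\,d^{-b/6}.\tag{5}$$

**Step 3: the diagrams compatible with a pairing.** Fix $\omega$. Call two slots *neighbors* if $\omega$ pairs a copy of one with a copy of the other. Each slot has two copies, so this relation splits the $6v+2$ slots into cycles. A slot whose two copies are paired with each other is *plain*. The remaining cycles are *strands*. Suppose there are $q$ strands, containing $s$ slots in total.

We use three observations, all immediate from the definitions.

- An edge between two plain slots is good.
- An edge between a plain slot and a non-plain slot is bad.
- If the edge $\{x,y\}$ is good, $\omega$ maps both of its copies to edge copies. So it determines the edges at the neighbors of $x$ and of $y$.

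Let $F$ be the set of edges that meet a strand. We count the possibilities for $F$ when there are exactly $b$ bad edges.

First list the bad edges, and the partners of all neighbors of their endpoints. There are at most $(8v)^{6b}$ such lists. Given the list, knowing the edge at one slot of a strand determines the edges at all its slots. Make all such deductions.

If some strand is still undetermined, take the first slot $x$ of the first such strand. The edge at $x$ is good, so its other endpoint $y$ is not plain. The strand containing $y$ is also undetermined, since otherwise this edge would be known. Record $y$, make all deductions, and repeat.

Each strand takes part in at most one of these steps. The record is thus specified by a partial matching of the strands and a choice of one slot in each strand. There are at most $2^qq^{q/2}$ partial matchings, and the product of the strand lengths is at most $2^s$. Also $|F|\ge s/2$. By (4), independent uniform diagrams $g,h$ satisfy
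$$\Pr[\text{exactly }b\text{ bad edges}]\le(8v)^{6b}\,6^s\,q^{q/2}\,v^{-s/2},\tag{6}$$
with the convention $0^0=1$. By Step 1, conditioning both diagrams to be connected costs at most a factor of $4$.

**Step 4: summing over pairings.** In the same way, $\omega$ splits the $2v$ vertices into cycles. A vertex forms a cycle by itself when its two copies are paired. Call such a vertex *twisted* if its slot bijection is not the identity. Suppose there are $a$ twisted vertices, and $t$ longer cycles containing $j$ vertices in total. Then $t\le j/2\le v$.

A twisted vertex carries one strand, with two or three slots. A longer cycle carries at most three strands and no plain slot. The roots contribute at most one strand, with two slots. Each vertex outside the longer cycles contributes one to $\chi$. Hence
$$2a+3j\le s\le3a+3j+2,\qquad q\le a+3t+1,\qquad\chi\ge2v-j .$$
In particular, $q^{q/2}\le C^{a+t+1}a^{a/2}t^{3t/2}$.

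The number of pairings with given $a,j,t$ is at most
$$\frac{(10v)^a}{a!}\cdot\frac{(48v)^j}{t!}.$$
The first factor chooses the twisted vertices and their bijections. For the second, write the longer cycles one after another as a list of $j$ vertices. For each vertex, record whether it starts a cycle, through which copy it is entered, and the bijection by which it is left. Each pairing is described at least $t!$ times.

Combine this count with (5) and (6). The terms with given $b$ and $j$ contribute at most
$$\big((8v)^6d^{-1/6}\big)^b\ \sum_{a\ge0}\ \sum_{t\le j/2}C^{a+j+1}\,\frac{a^{a/2}}{a!}\cdot\frac{t^{3t/2}}{t!}\cdot(\rho\sqrt v)^{-j}.$$
The sum over $a$ converges. Also $t^{3t/2}/t!\le e^tt^{t/2}\le e^jv^{j/4}$. Since $C\rho^{-4}\le v\le d^{1/60}$, the contribution is at most
$$C\,(Cd^{-1/15})^b\Big(\frac{C_2}{\rho v^{1/4}}\Big)^j\le C\,(Cd^{-1/15})^b\,e^{-j},\tag{7}$$
provided the constant in Theorem 1 is at least $(eC_2)^4$. The terms with $b\ge1$ therefore sum to at most $Cd^{-1/15}$.

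**Step 5: terms without bad edges.** If $b=0$, then $\omega$ maps vertices to vertices, roots to roots and edges to edges. It is thus an automorphism of the disjoint union of the four networks. The networks are connected, so $\omega$ maps each of them onto the network containing the partner of its root.

For $(\operatorname{tr}P)^2$, such a pairing joins $u_g(S)$ only to $u_g(T)$, and $u_h(S)$ only to $u_h(T)$. Its term also occurs in $(\mathbb E\operatorname{tr}P)^2$, which proves the variance bound.

For $\|P\|_F^2$, such a pairing joins the copies of $g$ to the copies of $h$, so $j=2v$. By (7), these terms contribute at most $Ce^{-2v}$. ∎

### D. Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* There are at most $(3v)!!$ diagrams, and each $u_g$ involves $d^m$ terms. Since $v\le d$, the running time is $d^{O(v)}$.

The rank of $P$ is at most $\min\{d,|\mathcal G|\}$, so $\log(2\operatorname{rank}P)\le L:=C\min\{v^2,\log d\}$. Using Lemma 7 and $\rho^{-2}\le\sqrt v\le d^{1/120}$, we get
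$$\rho^{-2}L^3\,\mathbb E\|P\|_F^2\le C\big(v^7e^{-2v}+d^{-7/120}\log^3d\big)\le C(e^{-v}+d^{-1/20}).$$
Let $c_0$ be a small absolute constant. By the Markov and Chebyshev inequalities, with the probability stated in the theorem, the conclusion of Lemma 6 holds and
$$\operatorname{tr}P\ge\tfrac12,\qquad\rho^{-1}L^{3/2}\|P\|_F\le c_0 .$$

Let $J=I/\sqrt d$. By Lemma 6, the form $Z(P,\cdot,\cdot)$ equals $\rho d\operatorname{tr}P\,\langle J,\cdot\rangle\langle J,\cdot\rangle$ plus an error of operator norm at most $CdL^{3/2}\|P\|_F$. Eigenvector perturbation gives $|\langle P_1,J\rangle|\ge1/2$ when $c_0$ is small. Lemma 6 also gives
$$Z(P_1,P_1,P_1)=\rho d^{3/2}\langle P_1,J\rangle^3+O(d\log^{3/2}d).$$
Since $\rho\ge d^{-1/240}$, the first term dominates. The sign rule therefore yields $\operatorname{tr}P_1\ge\sqrt d/2$.

Repeating the argument with $P_1$ in place of $P$ gives
$$\|P_2-J\|_F\le C\rho^{-1}d^{-1/2}\log^{3/2}d .$$
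Finally, $\|\hat Q-I\|_F\le2\|\sqrt d\,P_2-I\|_F$ because $\hat Q$ is a nearest rotation. ∎

*Proof of Corollary 2.* Let $S_K=K^{-1/2}\sum_iH_3(x_i)$ and $T_K=K^{-1/2}\sum_iH_3(x_i')$. For a target sample $X$ from subpopulation $i$, the conditional mean of $2^{3/2}H_3(X/\sqrt2)$ is $H_3(x_i')$. Average this tensor over the $Kd^4$ samples and multiply by $\sqrt K$. The result $\hat T$ satisfies $\mathbb E\|\hat T-T_K\|_F^2\le C/d$.

Draw independent standard tensors $W_1,W_2$ and run the algorithm on
$$\big((S_K+W_1)/\sqrt2,\ (\hat T+W_2)/\sqrt2\big).$$
Let $f(S_K,\hat T)$ be the probability over $W_1,W_2$ that the error bound of Theorem 1 fails. The function $f$ is a Gaussian convolution of a function with values in $[0,1]$. Its first and third derivatives along unit directions are therefore bounded by absolute constants.

Replacing $\hat T$ by $T_K$ changes $\mathbb Ef$ by at most $Cd^{-1/2}$. Next, replace the $K$ independent summands of $(S_K,T_K)$ one at a time by centered Gaussians with the same covariance, as in Lindeberg's method. By Taylor's formula, each replacement changes $\mathbb Ef$ by at most $Cd^{9/2}K^{-3/2}$. The total is at most $Cd^{-1/2}$.

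The input is now a $\kappa^3/2$-correlated pair with rotation $Q$. Hence, in the original experiment, the bound of Theorem 1 fails with probability at most $C(e^{-v}+d^{-1/20})$. When it holds, $\|\hat Q-Q\|_F^2\le Cd^{1/100}$.

A fresh target sample from subpopulation $i$ has the form $X=Q(\kappa x_i+\sqrt{2-\kappa^2}\,\zeta)$, with $\zeta$ standard Gaussian and independent of $x_1,\dots,x_K$. By Bernstein's inequality, except with probability $CKe^{-c\kappa^2d}$,
$$\langle Qx_i,X\rangle\ge\frac{\kappa d}2,\qquad\max_{l\ne i}\langle Qx_l,X\rangle\le\frac{\kappa d}4,\qquad\max_l\|x_l\|\le2\sqrt d .$$
This probability is negligible, since $\kappa\ge d^{-1/240}$ and $K\le e^{\sqrt d}$.

Given the prototypes and $\hat Q$, the second moment matrix of a fresh target sample is $I+K^{-1}\sum_lx_l'x_l'^\top$. By Chebyshev's inequality its norm is at most $3$, except with probability $Cd^2/K$. Markov's inequality then gives $\|(\hat Q-Q)^\top X\|\le d^{1/4}$, except with probability $Cd^{-2/5}$. Replacing $Q$ by $\hat Q$ thus changes every score by at most $2d^{3/4}<\kappa d/8$, so $\hat\imath=i$. ∎

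### E. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $O$ be Haar distributed in $O(n)$. The moment $\mathbb E(\operatorname{tr}O)^k$ is the dimension of the invariants in $(\mathbb R^n)^{\otimes k}$. It is zero for odd $k$ and at most $(k-1)!!$ for even $k$. Hence $\mathbb Ee^{t\operatorname{tr}O}\le e^{t^2/2}$. Every matrix with $\|A\|\le1$ is a convex combination of rotations, so
$$\mathbb Ee^{t\langle A,O\rangle}\le e^{t^2/2}.\tag{8}$$

Write $(S_1,T_1)$ and $(S_2,T_2)$ for the two observed pairs, and condition on $S_1,S_2$. Divide $[-\|S_2\|,\|S_2\|]$ into $B=\lceil\sqrt d\rceil$ equal intervals. Round each eigenvalue of $S_2$ to the midpoint of its interval, and call the resulting matrix $\bar S$. Then
$$\|S_2-\bar S\|_F^2\le d\|S_2\|^2/B^2\le\|S_2\|^2 .$$

The rotations that commute with $\bar S$ form a product of at most $B$ orthogonal groups. Write $Q=Q_0O$, where $O$ is Haar in this product and $Q_0$ is independent and Haar in $O(d)$. Condition also on $Q_0$.

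Given $O$, the pair $(T_1,T_2)$ is Gaussian. Its mean is $(\kappa QS_1,\ \kappa^2QS_2Q^\top)$, and its covariance does not depend on $O$. Compare it with the Gaussian that has the same covariance and mean $(0,\ \kappa^2Q\bar SQ^\top)$. This reference law does not depend on $O$. Mutual information is at most the average relative entropy to any fixed law, so
$$I(O;T_1,T_2)\le\frac{\|S_1\|^2+\|S_2\|^2}{2(1-\kappa^2)}.$$

Applying (8) to each factor of the product shows that $\mathbb Ee^{t\langle A,O\rangle}\le e^{Bt^2/2}$ for every fixed rotation $A$. Use the information inequality with $A=Q_0^\top\hat Q$, and then average over the conditioning. Since $\mathbb E(\|S_1\|^2+\|S_2\|^2)\le Cd$,
$$\mathbb E|\langle\hat Q,Q\rangle|\le C\sqrt{\frac{Bd}{1-\kappa^2}}\le\frac{Cd^{3/4}}{\sqrt{1-\kappa^2}}.\qquad∎$$

*Proof of Theorem 4.* Let $(h_a)$ be an orthonormal Hermite basis for polynomials of one standard tensor. The products $h_a(S)h_b(T)$ are orthonormal under $\mathbb P_0$.

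Under $\mathbb P_1$, such a product has mean zero unless $h_a$ and $h_b$ have the same degree $w$. In that case its mean is $\rho^w$ times the $(a,b)$ entry of the orthogonal projection onto the $O(d)$-invariant Hermite polynomials of degree $w$. Let $n_w$ be the rank of this projection. The Cauchy–Schwarz inequality gives
$$|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0f\sum_{1\le w\le(\deg f)/2}\rho^{2w}n_w .$$

As a representation of $O(d)$, the Hermite space of degree $w$ is isomorphic to the space of homogeneous polynomials of degree $w$. Its invariants are spanned by complete contractions. So $n_w$ is at most the number of isomorphism classes of cubic multigraphs on $w$ vertices, with self-loops allowed. This number is zero for odd $w$.

A connected cubic multigraph on $l$ vertices is specified by an unlabeled spanning tree and a matching of the remaining $l+2$ slots. There are at most $4^l(l+1)!!\le(Cl)^{l/2}$ possibilities. Summing over the at most $2^w$ lists of component sizes gives $n_w\le(Cw)^{w/2}$.

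For $c$ small enough, the sum above is therefore at most
$$\sum_{1\le k\le c\rho^{-4}}(Ck\rho^4)^k\le\sum_{k\ge1}Ck\rho^4\,2^{1-k}\le C\rho^4.\qquad∎$$

### F. Proof of Theorem 5

For a matrix $V$ with columns $V_1,\dots,V_K$, let
$$\tau_r(V)=\min_{\dim U\le r}\ \sum_i\operatorname{dist}(V_i,U)^2=\sum_{l>r}\sigma_l(V)^2 .$$
The next lemma says that independent, identically distributed vectors rarely cancel unless they are close to a subspace of small dimension. It requires no moment or symmetry assumption. The proof combines the classical ghost sample argument with the small-ball estimate of [17].

**Lemma 8.** *If $V_1,\dots,V_K$ are i.i.d. random vectors and $r\ge1$, then*
$$\Pr\Big[\tau_r(V)>4\big\|\textstyle\sum_iV_i\big\|^2\Big]\le C\sqrt K\,e^{-cr}.$$

*Proof.* Let $p$ be this probability. Let $V'$ be an independent copy of $V$, and put $M=[V,V']$. The definition by subspaces gives $\tau_r(M)\ge\tau_r(V)+\tau_r(V')$. If the event holds for both $V$ and $V'$, then
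$$\|M\varepsilon\|^2<\tau_r(M)/2\tag{9}$$
for $\varepsilon=(1,\dots,1,-1,\dots,-1)$. So (9) has probability at least $p^2$.

The columns of $M$ are exchangeable. The probability of (9) is thus unchanged if $\varepsilon$ is an independent, uniformly random sign vector with sum zero. Independent uniform signs have sum zero with probability at least $1/(2K+1)$. For such signs, (9) has probability at least $p^2/(2K+1)$.

Now fix $M$ with $\tau_r(M)>0$. Let $\tilde M$ be obtained by lowering its top $r$ singular values to $\sigma_r(M)$. Then
$$\|\tilde M\varepsilon\|\le\|M\varepsilon\|,\qquad\|\tilde M\|_F^2=r\|\tilde M\|^2+\tau_r(M).$$
So (9) implies $\|\tilde M\varepsilon\|^2<\|\tilde M\|_F^2/2$. By Hanson–Wright applied to $\tilde M^\top\tilde M$, this has probability at most $2\exp(-c\|\tilde M\|_F^2/\|\tilde M\|^2)\le2e^{-cr}$. Hence $p^2\le2(2K+1)e^{-cr}$. ∎

*Proof of Theorem 5.* Fix $\Psi$. Let $s_i$ and $t_i$ be its means on subpopulation $i$ in the source mixture and in the target. The vectors $V_i=s_i-t_i$ are i.i.d., and $\|\sum_iV_i\|=K\cdot MD$.

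Apply Lemma 8 with $r=\lceil C(|\Psi|+\log(2K/\delta))\rceil$, so that the failure probability is at most $\delta e^{-|\Psi|}$. By a union bound, with probability at least $1-\delta$, every $\Psi$ has an orthogonal projection $\Pi_\Psi$ of rank at most $r$ such that
$$\frac1K\sum_i\|(I-\Pi_\Psi)V_i\|^2\le4K\cdot MD^2 .$$

By Jensen's inequality, $K^{-1}\sum_is_is_i^\top$ and $K^{-1}\sum_it_it_i^\top$ have operator norm at most $1/R$. Therefore $K^{-1}\sum_i\|\Pi_\Psi V_i\|^2\le4r/R$.

Let $a_1,\dots,a_K$ be any vectors of norm at most one with $\|K^{-1}\sum_ia_ia_i^\top\|\le1/R$. Then $K^{-1}\sum_i\|\Pi_\Psi a_i\|^2\le r/R$. Splitting each $V_i$ along $\Pi_\Psi$ and applying Cauchy–Schwarz to both parts gives
$$\frac1K\sum_i\langle a_i,V_i\rangle\le2\sqrt K\,MD+\frac{2r}R\le\Delta(\Psi).$$

For (a), take $a_i=s_i$. Since $\Psi$ has unit norm, the difference of the two expectations is $2K^{-1}\sum_i\langle s_i,V_i\rangle$.

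For (b), take $a_i$ to be the one-hot vector of $y_i$. Then $K^{-1}\sum_ia_ia_i^\top$ is the diagonal matrix of label frequencies, and $K^{-1}\sum_i\langle a_i,V_i\rangle=\epsilon_T(h)-\epsilon_\alpha(h)$. ∎
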